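# Worst-Case Strength of Formulations for Unitary Network Design with Edge Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnanti and Raghavan gave a directed formulation for the unitary network design problem with connectivity requirements (NDC). For problems with unlimited edge replication, they proved that the partition inequalities can raise its linear programming bound by a factor of at most 10/9. In the same setting we bound the effect of *all* valid inequalities. We (1) prove that if every positive requirement is at least $k$, the optimal cost is within a factor $1+O(\log k/k)$ of the bound, which is best possible up to the logarithm; (2) add constraints that keep the formulation compact and raise the bound on some instances by a factor approaching 4/3; and (3) show that the resulting model has worst-case ratio at most $1.966+O(\log k/k)$ for survivable network design when each node requirement is 0, 1, or at least $k$. None of the bounds depends on the number of nodes or of distinct requirements.

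**Keywords:** network design; strong formulations; survivability; integrality gap; relative strength; edge replication

## 1. INTRODUCTION

Communication networks seldom ask for the same protection everywhere: different pairs of sites need different numbers of disjoint routes. Exact methods for designing such networks rely on linear programming bounds, and so we would like to know how far these bounds can lie from the optimal cost. We study this question for the following problem.

**Network Design Problem with Connectivity Requirements (NDC):** The data are a graph $G=(N,E)$, edge costs $c\ge 0$, and a symmetric matrix $r$ of nonnegative integers. The task is to find a cheapest design containing $r_{ij}$ edge-disjoint paths between each pair of nodes $i,j$.

With *edge replication*, a design may contain any number of copies of an edge and pays for each. A node is *required* if it belongs to a pair with positive requirement. The problem is *unitary* if these pairs form a connected graph on the required nodes. An important unitary case is *survivable network design* (SND), in which nodes have requirements $r_i$ and $r_{ij}=\min\{r_i,r_j\}$.

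Magnanti and Raghavan [15] showed how to direct every unitary problem. Their formulation is at least as strong as the cutset formulation, and is equivalent to it when no requirement equals 1. It implies a weak form of the partition inequalities. Their Theorem 4.4 shows that, with replication, passing to the full partition inequalities gains a factor of at most 10/9. These results compare relaxations with each other, and leave open the distance to the integer optimum.

For general requirements, the best published bound on that distance known to us is Jain's factor of 2 [8]. More is known in two special cases.

* When all requirements are 0 or 1, directing helps. For Steiner trees, Byrka et al. [3] proved a ratio below 2, and Paschmanns and Traub [16] lowered it to 1.898. For Steiner forests, see the formulations of Schmidt et al. [18] and the ratios below 2 of Lu and An [14] and Alimi et al. [1].
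* When all requirements equal $k$ and replication is allowed, Karlin et al. [9] obtained the ratio $1+O(1/\sqrt{k})$. Hershkowitz et al. [7] obtained $1+O(1/k)$, as conjectured by Pritchard [17], and Kumar and Swamy [11] improved the constant. These arguments use the fact that every cut has the same requirement.

In this article we reach the rate of the uniform case, up to a logarithm, for arbitrary unitary requirements. If replication is allowed and all positive requirements are at least $k$, then all valid inequalities together gain a factor of only $1+O(\log k/k)$ (Theorem 3.3). The partition inequalities alone can gain $1+1/(3k)$ for odd $k$, which is the factor 10/9 when $k=3$.

We then admit requirements equal to 1. We strengthen the directed formulation with a variant of the connectivity-splitting constraints of Balakrishnan et al. [2]. For SND problems with replication and node requirements in $\{0,1\}\cup[k,\infty)$, the new model has ratio at most $1.966+O(\log k/k)$. If every node is required, the ratio is at most $5/3+O(\log k/k)$ (Theorem 3.4). The cutset formulation has worst-case ratio 2 on both classes.

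Section 2 recalls the known formulations. Section 3 gives the new one and states the two theorems, which are proved in Sections 4 and 5. Section 6 lists what remains open.

### 1.1. Notation

For a node set $S$, $\delta(S)$ is the set of edges with exactly one end in $S$, and $\delta^-(S)$ is the set of arcs entering $S$. We let $\mathrm{econ}(S)$ be the largest $r_{ij}$ with $i\in S$ and $j\notin S$, or 0 if there is no such pair. We write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c_ex_e$, and we identify an edge with its unit vector. A vector $x\ge0$ *covers* $r$ if $x(\delta(S))\ge \mathrm{econ}(S)$ for all $S$. Constants hidden by $O(\cdot)$ are absolute.

## 2. FORMULATIONS FOR THE UNITARY NDC PROBLEM

By Menger's theorem, the designs are the integer vectors that cover $r$.

**Cutset Formulation:** Minimize $c(x)$ over integer $x\ge 0$ subject to

$$x(\delta(S))\ge \mathrm{econ}(S)\quad\text{for all } S\subseteq N. \tag{1}$$

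The model of [15] fixes a required node as the root and uses continuous arc variables $y\ge0$.

**Directed Formulation:** Minimize $c(x)$ over integer $x\ge0$ subject to

$$y(\delta^-(S))\ge \mathrm{econ}(S)/2\quad\text{if } \mathrm{econ}(S)\ge2, \tag{2a}$$

$$y(\delta^-(S))\ge 1\quad\text{if } \mathrm{econ}(S)=1 \text{ and root}\notin S, \tag{2b}$$

$$y_{ij}+y_{ji}\le x_{ij}\quad\text{for all }\{i,j\}\in E. \tag{2c}$$

To forbid replication, add $x\le1$. Let $Z_{\rm cut}$ and $Z_{\rm dir}$ be the values of the two linear relaxations, and let OPT be the optimal cost. Then $Z_{\rm cut}\le Z_{\rm dir}\le \mathrm{OPT}$ [15]. We use three further known results.

**Theorem 2.1** (Jain [8]). *If $x$ covers $r$, then some integer vector of cost at most $2c(x)$ covers $r$.*

**Theorem 2.2** (Goemans and Bertsimas [6]). *Suppose $G$ is complete, $c$ satisfies the triangle inequality, and replication is allowed. Then the relaxation of (1) has an optimal solution that uses only edges between required nodes.*

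**Theorem 2.3** (Paschmanns and Traub [16]; Edmonds [5]). *Suppose $y\ge0$ satisfies (2c), and $y(\delta^-(S))\ge1$ whenever $S$ contains a required node but not the root. Then some tree of cost at most $\alpha\, c(x)$ contains all required nodes. Here $\alpha=1.898$ in general, and $\alpha=1$ if every node is required.*

## 3. A STRONGER FORMULATION AND ITS WORST-CASE RATIO

### 3.1. Separating the Bridges

A bridge of a design is of no use to a pair that needs two or more paths. To express this, let the continuous variable $w_e$ represent the copies of $e$ that are not bridges. The idea of dividing a design's capacity to strengthen its unit requirements is due to Balakrishnan et al. [2].

**Bridge Formulation:** Add to (2) the constraints $0\le w\le x$ and

$$w(\delta(S))\ge \mathrm{econ}(S)\quad\text{if }\mathrm{econ}(S)\ge2, \tag{3a}$$

$$x(\delta(S))-\tfrac12 w(\delta(S))\ge1\quad\text{if }\mathrm{econ}(S)\ge 1. \tag{3b}$$

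Let $Z_{\rm br}$ be the value of its relaxation.

**Proposition 3.1.** *With or without replication, the bridge formulation is valid for the unitary NDC problem and has an equivalent flow formulation of polynomial size. In particular, $Z_{\rm dir}\le Z_{\rm br}\le\mathrm{OPT}$.*

**Proof.** Given a design $x$, obtain $w$ by deleting its bridges. If $r_{ij}\ge2$, no simple path from $i$ to $j$ uses a bridge, which gives (3a). A nonempty cut of the design contains either a bridge or two edges of a cycle, which gives (3b). Constraints (2) are valid, exclude infeasible designs, and have a compact flow version [15]. By the max-flow min-cut theorem, each of (3a) and (3b) can be replaced by at most one flow per node pair. ■

**Proposition 3.2.** *There are SND instances with node requirements in $\{1,2\}$ for which $Z_{\rm br}/Z_{\rm dir}\ge 4/3-o(1)$ with replication. Without replication there are such instances with $Z_{\rm br}/Z_{\rm dir}\ge 3/2-o(1)$.*

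**Proof.** Give the root $\rho$ and nodes $t_1,\dots,t_q$ requirement 2, and give nodes $s_1,\dots,s_q$ requirement 1. Let $E_1$ consist of the edges $\rho t_i$, and let $E_2$ consist of all edges $t_is_j$ and $s_j\rho$. Set $y=1$ on the arcs $(\rho,t_i)$, and $y=1/q$ on the arcs $(t_i,s_j)$ and $(s_j,\rho)$. These capacities allow a unit flow from $\rho$ to any node and from any $t_i$ to $\rho$. Hence (2) has a fractional solution $x\le 1$ with $x(E_1)=q$ and $x(E_2)=q+1$.

Summing (3a) over the sets $\{t_i\}$ gives $w(E_1)+w(E_2)\ge2q$. Summing (3b) over the sets $\{s_j\}$ gives $2x(E_2)-w(E_2)\ge2q$. Since $w\le x$,

$$x(E_1)+2x(E_2)\ge4q.$$

With cost 1 on $E_1$ and cost 2 on $E_2$, the ratio is at least $4q/(3q+2)$. Without replication $x(E_1)\le q$, so costs 0 and 1 give a ratio of at least $3q/(2q+2)$. ■

### 3.2. Comparison with the Integer Optimum

**Theorem 3.3.** *Consider an NDC problem with replication in which some tree of cost $\Lambda$ contains all required nodes. For every $0<\varepsilon\le1/2$,*

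$$\mathrm{OPT}\le(1+\varepsilon)Z_{\rm cut}+O(\Lambda\log(1/\varepsilon)). \tag{4}$$

*If the problem is unitary and every positive requirement is at least $k\ge2$, then*

$$\mathrm{OPT}\le\Bigl(1+O\Bigl(\frac{\log k}{k}\Bigr)\Bigr)Z_{\rm cut}. \tag{5}$$

The weak partition inequalities include (1). Under the hypotheses of (5), the same factor therefore bounds the relative strength, in the sense of [15], of any class of valid inequalities with respect to them.

Apart from the logarithm and the constant, (5) cannot be improved. Take a triangle with unit costs and all requirements equal to an odd $k\ge3$. The solution $x_e=k/2$, with $w=x$ and $y_{ij}=k/4$, is feasible in all three relaxations. Every design has at least $(3k+1)/2$ edges, so the ratio is at least $1+1/(3k)$.

**Theorem 3.4.** *Consider an SND problem with replication in which every node requirement is 0, 1, or at least $k\ge2$. With $\alpha$ as in Theorem 2.3,*

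$$\mathrm{OPT}\le\Bigl(\frac{4+\alpha}{3}+O\Bigl(\frac{\log k}{k}\Bigr)\Bigr)Z_{\rm br}.$$

## 4. ROUNDING THE CUTSET FORMULATION

With replication, we may replace $G$ by the complete graph with shortest path lengths $d$. This changes neither OPT nor $Z_{\rm cut}$. In this section an edge is therefore any pair of nodes, and $d(F)$ is the total length of an edge set $F$. For a tree $T$, we write $T[e]$ for the path in $T$ between the ends of $e$. To *reroute* weight from an edge is to move it to every edge of a walk with the same ends. Rerouting decreases no cut.

The plan is as follows. By buying a constant number of copies of a spanning tree, we can group the ends of the fractional edges and then halve the number of these edges. This alternation of grouping and basic solutions goes back to Karmarkar and Karp [10]. We cannot afford new copies of the tree at every length scale, however.

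We therefore build successively coarser trees and charge each scale to the decrease in tree length, an accounting borrowed from light spanners [4, 12]. Where the tree is nearly straight, it hardly becomes shorter and pays for almost nothing. There we reuse the copies from the previous, coarser scale. Moving them to the finer tree creates slack on the cuts that cross that part of the tree more than once, and only these cuts will need slack.

### 4.1. Extreme Points

**Lemma 4.1.** *Let $b\ge0$, and let $e_1,\dots,e_m$ be edges with both ends in a nonempty set $U$, where loops and repetitions are allowed. Every extreme point of*

$$\Bigl\{\xi\in[0,1]^m:\ b+\sum_j\xi_je_j\text{ covers }r\Bigr\}$$

*has at most $2(|U|-1)$ fractional coordinates.*

**Proof.** Absorb the integer coordinates into $b$, so that all $m$ coordinates are fractional. Call a node set $W$ *tight* if its cut constraint holds with equality. Let $a(W)\in\{0,1\}^m$ record which $e_j$ lie in $\delta(W)$. The vectors of the tight sets span $\mathbb R^m$.

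For any $X$ and $Y$, the sum $\mathrm{econ}(X)+\mathrm{econ}(Y)$ is at most the corresponding sum for one of the pairs $\{X\cap Y,X\cup Y\}$ and $\{X\setminus Y,Y\setminus X\}$. Suppose $X$ and $Y$ are tight. Since $b\ge0$ and $\xi>0$, both members of that pair are tight and their vectors sum to $a(X)+a(Y)$.

Jain's uncrossing argument [8] uses only these relations, so it does not need $b$ to be integer. It gives a laminar family of $m$ tight sets with linearly independent vectors. Their intersections with $U$ form a laminar family of distinct, nonempty, proper subsets of $U$. Hence $m\le2|U|-2$. ■

### 4.2. Coarsening a Tree

A *block* is a subtree $B$ with two distinguished nodes $p$ and $q$. Its *spine* is the path from $p$ to $q$ in $B$, and its *chord* is the edge $pq$. Put $\Delta_B=d(B)-d(p,q)$.

**Lemma 4.2.** *Let $L>0$ and $0<\gamma\le1/100$. Let $T$ be a tree whose edges have length at most $L$. Let $F$ be a list of $m$ edges of length at most $2L$ with ends in $T$. Then there are a tree $T'$, edge-disjoint blocks in $T$, a set $P$ of edges of $T$, and a nonempty set $A$ of nodes of $T$ with the following properties, where $\Delta=d(T)-d(T')\ge0$.*

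1. *$T'$ consists of the chords of the blocks and further edges of total length at most $14\Delta$. Its edges have length at most $2L/\gamma$, and every node of $T$ is within distance $2L/\gamma$ of a node of $T'$.*
2. *$\sum_B\Delta_B\le\Delta$, $\;d(P)\le100\Delta$, and $|A|-1\le9\Delta/L$. Every edge of $T$ that is on no spine belongs to $P$.*
3. *Apart from at most $17\gamma m$ exceptions, each $e\in F$ is of one of two kinds.*
   * Internal: *$T[e]$ lies in a block.*
   * Anchored: *every path in $T$ that starts at an end of $e$, and has no node in $A$ except possibly its last, lies in $P$.*

**Proof.** We prune the tree, make some exchanges, and then form the blocks.

*Pruning.* Root $T$ anywhere. Let $K$ be the subtree formed by the root and all nodes that have a descendant at tree distance at least $L$. For a node $v$, let $\pi v$ be the first node of $K$ on the path from $v$ to the root. Then $d(v,\pi v)\le2L$. If $K$ has $\lambda$ childless nodes other than the root, then $d(T)-d(K)\ge\lambda L$.

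*Mark* the root and all nodes of $K$ that do not have exactly one child in $K$. This marks at most $2\lambda+1$ nodes. Call a node of $K$ *close* if its distance in $K$ from some marked node is at most $16L$. Call $uv\in F$ *far* if the distance in $K$ between $\pi u$ and $\pi v$ exceeds $16L$.

*Exchanges.* We modify a tree $K'$, initially equal to $K$. Each exchange deletes a path of $K$ of length at most $16L$, adds one edge, and marks the ends of both.

Suppose some far edge $uv$ has an end $u$ for which $a=\pi u$ is not close. The ball of radius $16L$ around $a$ in $K$ contains no marked node. It also contains no inner node of a deleted path, since such a path has marked ends and all its nodes are close. Each node of the ball therefore has exactly two edges in $K'$, the same two as in $K$.

Let $a'=\pi v$ if this node is still in $K'$. Otherwise let $a'$ be the nearer end of the deleted path containing $\pi v$. In both cases $a'$ lies outside the ball, and $d(a,a')\le6L+8L=14L$.

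On the path from $a$ to $a'$ in $K'$, take the longest initial part of length at most $16L$. It lies in the ball and has length greater than $15L$. Delete its edges and inner nodes, add the edge $aa'$, and mark $a'$ and both ends of the deleted part. The result is a tree that is shorter by at least $L$.

Each exchange marks a new node, so the process ends, say after $n$ exchanges. At that point $\pi u$ and $\pi v$ are close for every far edge $uv$. The set $M$ of marked nodes lies in $K'$ and satisfies $|M|-1\le2\lambda+3n$. It cuts $K$ into $|M|-1$ paths, each leading away from the root, which we call *strands*. Every deleted path is a strand.

*Blocks.* Put $\ell=L/\gamma$ and choose $\theta$ uniformly in $[0,\ell)$. A nonroot node $v$ of $K$ is a *grid node* if the interval $(\mathrm{depth}(\text{parent of }v),\mathrm{depth}(v)]$ meets $\theta+\ell\mathbb Z$, where depth is measured by length.

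Cut the surviving strands at their grid nodes. Each piece has length at most $\ell+L$. It is the spine of a block, which also contains the pruned subtrees hanging from the inner nodes of the piece. Obtain $T'$ from $K'$ by replacing each spine with its chord.

The decrease $\Delta$ is the sum of the pruned length, the savings of the exchanges, and the savings from the chords. Thus $\Delta\ge(\lambda+n)L$ and $\Delta\ge\sum_B\Delta_B$, and so $|M|-1\le3\Delta/L$. The added edges have total length at most $14nL\le14\Delta$. Every node of $T$ is within $2L+(\ell+L)\le2\ell$ of a node of $T'$. This proves property 1.

Let $P$ consist of the pruned edges and the edges of $K$ with two close ends. Let $A$ consist of $M$ and the close nodes having a neighbor in $K$ that is not close. Each strand contributes length at most $33L$ to $P$ and at most two nodes to $A\setminus M$. Deleted strands lie in $P$. This proves property 2.

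If $\pi u$ and $\pi v$ are both close, then $uv$ is anchored, because a path in $K$ can leave the close nodes only through $A$. Otherwise $uv$ is not far. The path of $K$ between $\pi u$ and $\pi v$ then has length at most $16L$ and lies in the interior of a surviving strand. It contains a grid node with probability at most $17L/\ell=17\gamma$. If it contains none, $uv$ is internal. Some choice of $\theta$ therefore gives property 3. ■

### 4.3. Rounding the Edges of One Scale

The rounding procedure will sometimes remove weight from a spine. The next lemma supplies this weight at a cost proportional to $\Delta_B$, however long the spine is.

**Lemma 4.3.** *Let $B$ be a block, let $\nu>0$, and let weights $\xi_e\ge0$ be given on edges $e$ with $T[e]\subseteq B$. At an additional cost of at most $8\nu\Delta_B$, we can reroute part of each weight onto $T[e]$ so that the following holds: if $e$ keeps positive weight, then every spine edge of $T[e]$ receives at least $\nu$.*

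**Proof.** Let $Q$ be the spine, from $p$ to $q$, and let $I_e=T[e]\cap Q$. For $h\in Q$ write $\xi[h]=\sum_{e:h\in I_e}\xi_e$. Choose $\eta$ to minimize $\sum_e\eta_e$ subject to

$$0\le\eta\le\xi,\qquad \eta[h]\ge\min\{\nu,\xi[h]\}\quad\text{for all }h\in Q,$$

and reroute the amounts $\eta_e$. If $\eta_e<\xi_e$ and $h\in I_e$, then $\eta[h]<\xi[h]$, so $\eta[h]\ge\nu$ as required.

By minimality, each $I_e$ with $\eta_e>0$ contains an edge $h'$ with $\eta[h']\le\nu$. If $I_e$ contains $h$, it therefore contains the nearest such edge on one side of $h$, possibly $h$ itself. Hence $\eta[h]\le2\nu$ for all $h$.

An edge of $B\setminus Q$ receives at most $4\nu$. Indeed, every rerouted path through it uses one of the at most two spine edges at the node where its subtree is attached.

For $h=ij\in Q$, with $i$ preceding $j$, put $\sigma_h=d(i,j)+d(p,i)-d(p,j)\ge0$. These numbers sum to $d(Q)-d(p,q)$. If $I_e$ runs from $a$ to $a'$, the triangle inequality gives $d(e)\ge d(p,a')-d(p,a)-d(T[e]\setminus Q)$. Thus

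$$d(T[e])-d(e)\le\sum_{h\in I_e}\sigma_h+2d(T[e]\setminus Q).$$

The total cost is at most $2\nu\,(d(Q)-d(p,q))+8\nu\, d(B\setminus Q)\le8\nu\Delta_B$. ■

Put $R=\lceil\log_2(1/\gamma)\rceil$. A *reserve* on a tree is a vector that is at least $32R$ on every edge of the tree and zero elsewhere.

**Lemma 4.4.** *In the setting of Lemma 4.2, suppose $b+g'+\sum_{e\in F}\xi_ee$ covers $r$, where $b\ge0$, $g'$ is a reserve on $T'$, and $0<\xi_e<1$. Then there are an integer vector $z\ge0$ and a reserve $g$ on $T$ such that $b+g+z$ covers $r$ and*

$$d(g)+d(z)\le d(g')+\sum_{e\in F}\xi_ed(e)+O(R\Delta+\gamma Lm).$$

**Proof.** We keep separate accounts for the different parts of the solution, even when they share an edge. An edge of $F$ is *loose* while its weight is fractional. Once its weight is an integer, it becomes part of $z$. An edge that is both internal and anchored is treated as anchored.

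To prepare, round up the exceptional edges and buy $8R$ copies of $P$. Then apply Lemma 4.3, with $\nu=8R$, to the internal edges of each block. All this costs $O(R\Delta+\gamma Lm)$.

Call the weight just placed on $T$ by the purchase and the rerouting the *stock*. It is at least $8R$ on $P$, and at least $8R$ on $T[e]$ for each loose internal edge $e$. Now perform the following procedure $R$ times.

**Halving Procedure:**

1. Let $m'$ be the number of loose edges. Choose a node set $U\supseteq A$ with $|U\setminus A|\le m'/4$ such that each component of $T-U$ contains at most 8 ends of loose edges, counted with multiplicity. (To find it, repeatedly select a lowest node whose remaining subtree contains at least 9 ends, and discard that subtree.)
2. For each loose $e$, let $\hat e$ join the first and last nodes of $U$ on $T[e]$. Let $S_e$ consist of the edges of $T[e]$ before the first of these nodes and after the last. If $T[e]$ misses $U$, let $S_e=T[e]$ and let $\hat e$ be a loop in $U$. Reroute the weight $\xi_e$ from $e$ onto $S_e$ and $\hat e$, adding the part on $S_e$ to the stock.
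3. Keeping all other weights fixed, replace the weights $\xi$ on the edges $\hat e$ by an extreme point $\xi'$ of the polytope of Lemma 4.1 that minimizes $\sum_e(d(e)-d(S_e))\xi'_e$.
4. Buy 32 copies of $P$. For each block $B$, take 32 units of $g'$ from its chord and put 32 units on every edge of $B$. The weight added in this step goes to $g$, which is initially zero.
5. For each $e$ treated in Step 2, remove $\xi'_e$ from $\hat e$ and from the stock on $S_e$, and give $e$ the weight $\xi'_e$.

*Weights stay nonnegative.* Every edge of $S_e$ touches a component of $T-U$ that contains an end of $e$, and no edge of $T$ touches two components. So each edge of $T$ lies in at most 8 sets $S_e$, and its stock falls by at most 8 per round. For anchored $e$ we have $S_e\subseteq P$, and for internal $e$ we have $S_e\subseteq T[e]$. The stock therefore lasts for $R$ rounds. So does $g'$.

*The solution still covers $r$.* Steps 2 and 3 preserve coverage. Fix a cut, and let $n(X)$ be the number of edges of $X$ in it. Step 4 raises the value of the cut by

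$$32\,n(P)+32\sum_B\bigl(n(B)-n(\text{chord of }B)\bigr), \tag{6}$$

and every term is nonnegative. In Step 5, edge $e$ lowers the value by

$$\xi'_e\bigl(n(S_e)+n(\hat e)-n(e)\bigr)\le2n(S_e),$$

since $n(\hat e)\le n(e)+n(S_e)$. The anchored edges thus lose at most $16n(P)$ in total, and the internal edges of $B$ lose at most $16n(B)$.

If $n(B)\ge2$, the term for $B$ in (6) is at least $32(n(B)-1)\ge16n(B)$. If $n(B)\le1$, every internal edge $e$ of $B$ satisfies $n(S_e)+n(\hat e)\le n(T[e])=n(e)$, so these edges lose nothing. Hence (6) makes up for all losses.

*Cost.* Steps 2, 3, and 5 together change the cost by

$$\sum_e(d(e)-d(S_e))(\xi'_e-\xi_e)\le0.$$

Step 4 costs $32\,(d(P)+\sum_B\Delta_B)=O(\Delta)$.

*Progress.* By Lemma 4.1, a round leaves at most $2(|A|-1)+m'/2$ loose edges. After $R$ rounds at most $4(|A|-1)+\gamma m$ remain. Round them up, at cost $O(\Delta+\gamma Lm)$.

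It remains to make what is left of $g'$ integer. Move the fractional part on each chord to all edges of its block, and round up on the other edges of $T'$. This costs at most $15\Delta$. The integer weights on $T'$ go to $z$. The moved fractional parts and the remaining stock go to $g$. Every edge of $T$ lies in $P$ or in a block, so it received at least $32R$ from Step 4. Thus $g$ is a reserve on $T$. ■

### 4.4. Combining the Scales

**Proposition 4.5.** *Let $x$ cover $r$ on a node set $V$ that has a spanning tree of length $\Lambda$. Let $D$ be the total length of the edges on which $x$ is fractional. For $0<\varepsilon\le1/10$, some integer vector on $V$ covers $r$ and has cost at most*

$$d(x)+O(\varepsilon D+\Lambda\log(1/\varepsilon)).$$

**Proof.** We may subdivide the tree edges as finely as we wish, using new nodes without requirements and extending $d$ by shortest paths. An integer solution on the enlarged node set can be carried back at no extra cost. Route its edges along shortest paths, and replace each subdivided edge by as many copies of the original edge as the least multiplicity along it.

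Set aside the integer part of $x$, and round up the edges of length zero. Group the remaining fractional edges into *bands* of lengths $(\varepsilon L,L]$, where $L$ ranges over the integer powers of $\varepsilon$. Divide the bands into five classes according to the exponent modulo 5. We round one class at a time, holding the others fixed.

Let $L_1,\dots,L_t$, with $L_{i+1}=L_i/\varepsilon^5$, include the scales of all nonempty bands of the class. Let $m_i$ be the number of edges in band $i$, and put $\gamma=\varepsilon^2$. Let $T_1$ be the spanning tree, subdivided into edges of length at most $L_1$.

We construct trees $T_2,\dots,T_{t+1}$ in increasing order of scale. For $i\le t$, the edges of $T_i$ will have length at most $L_i$, and every node of $V$ will be within $\gamma L_i$ of a node of $T_i$.

Given $T_i$, consider each edge $uv$ of band $i$, and let $u'$ and $v'$ be nodes of $T_i$ nearest to $u$ and $v$. Buy one copy each of $uu'$ and $vv'$, and move the weight of $uv$ to $u'v'$. This preserves coverage and costs at most $4\gamma L_im_i$ for the band. The moved edges have length at most $2L_i$. Apply Lemma 4.2 to them and let $T_{i+1}=T_i'$. The two conditions persist because $\gamma L_i+2L_i/\gamma\le\gamma L_{i+1}$.

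We round in the opposite order. Buy $32R$ copies of $T_{t+1}$, apply Lemma 4.4 for $i=t,\dots,1$, and round up the final reserve on $T_1$. The decreases $d(T_i)-d(T_{i+1})$ are nonnegative and telescope, so the class costs an additional

$$O\Bigl(R\Lambda+\gamma\sum_iL_im_i\Bigr).$$

Each edge of band $i$ originally had length greater than $\varepsilon L_i$. Hence $\gamma\sum_iL_im_i\le\varepsilon D$. Finally, $R=O(\log(1/\varepsilon))$. ■

The quantity $D$ can be much larger than $d(x)$. To control it we round one binary digit at a time, as in [13].

**Proof of Theorem 3.3.** If $\Lambda=0$, then $\mathrm{OPT}=0$. Otherwise let $V$ be the node set of the given tree. By Theorem 2.2, the relaxation has an optimal solution on $V$. Round it up to multiples of $2^{-J}$, with $J$ large enough that the result $x_J$ has cost at most $Z_{\rm cut}+\Lambda$.

Fix $0<\beta\le1/10$. Suppose $j\ge1$, $x_j$ covers $r$, and $2^jx_j$ is integer. Then $2^{j-1}x_j$ is half-integer and covers $2^{j-1}r$. Its fractional edges have total length at most $2^jd(x_j)$. Apply Proposition 4.5 with parameter $\beta2^{-j}$ and divide by $2^{j-1}$. This gives a vector $x_{j-1}$ that covers $r$, with $2^{j-1}x_{j-1}$ integer and

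$$d(x_{j-1})\le\bigl(1+O(\beta2^{-j})\bigr)d(x_j)+O\bigl(2^{-j}(j+\log(1/\beta))\Lambda\bigr).$$

Both $\sum_j2^{-j}$ and $\sum_jj2^{-j}$ converge. The integer vector $x_0$ therefore has cost at most

$$(1+O(\beta))Z_{\rm cut}+O(\Lambda\log(1/\beta)).$$

Taking $\beta$ to be a small constant multiple of $\varepsilon$ proves (4).

Now suppose the problem is unitary with positive requirements at least $k$. Every cut that separates two required nodes then has requirement at least $k$. Divide an optimal solution of the relaxation by $k$ and apply Theorem 2.1. This gives a tree containing the required nodes with $\Lambda\le2Z_{\rm cut}/k$. Setting $\varepsilon=1/k$ in (4) proves (5). ■

## 5. PROBLEMS WITH UNIT REQUIREMENTS

We build two designs. The first uses the directed constraints and is good when $w$ is cheap. The second uses the bridge constraints and is good when $w$ is expensive.

**Proof of Theorem 3.4.** Let $(x,y,w)$ be optimal for the relaxation of the bridge formulation. Let $r^+$ be $r$ with its unit entries replaced by zero. Put $r''=\lceil r^+/2\rceil$ and $r'=r-r''$.

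By (3a), $w$ covers $r^+$, and so $(\frac12+\frac1{2k})w$ covers $r''$. In an SND problem, every cut separating two nodes of requirement at least $k$ has $\mathrm{econ}\ge k$. Theorem 2.1, applied to $w/k$, therefore gives a tree of cost at most $2c(w)/k$ containing all such nodes.

Apply (4) with $\varepsilon=1/k$ to $r^+$ and to $r''$. For some $\tau=O(\log k/k)$, we obtain a design for $r^+$ of cost at most $(1+\tau)c(w)$ and a design for $r''$ of cost at most $(\frac12+\tau)c(w)$.

Constraints (2a)–(2c) imply the hypothesis of Theorem 2.3. Adding the tree from that theorem to the design for $r^+$ gives

$$\mathrm{OPT}\le\alpha\,c(x)+(1+\tau)c(w). \tag{7}$$

Next, $x-w/2$ covers $r'$. On a cut with $\mathrm{econ}(S)=1$, this is (3b). On a cut with $\mathrm{econ}(S)\ge2$, no entry of $r'$ across the cut exceeds $\mathrm{econ}(S)/2$, and we use $x-w/2\ge w/2$ together with (3a).

By Theorem 2.1, $r'$ has a design of cost at most $2c(x)-c(w)$. With replication, the sum of designs for $r'$ and $r''$ is a design for $r$. Thus

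$$\mathrm{OPT}\le2c(x)-(\tfrac12-\tau)c(w). \tag{8}$$

One third of (7) plus two thirds of (8) gives $\mathrm{OPT}\le\frac{4+\alpha}{3}c(x)+\tau\, c(w)$. Since $c(w)\le c(x)=Z_{\rm br}$, the theorem follows. ■

## 6. CONCLUDING REMARKS

For unitary problems with replication and positive requirements at least $k$, the worst-case ratio of each of the three formulations lies between $1+\Omega(1/k)$ and $1+O(\log k/k)$. For SND problems with replication and node requirements in $\{0,1\}\cup[k,\infty)$, the bridge formulation has ratio below 2 once $k$ exceeds an absolute constant.

Our constants are large, and the bounds do not improve on 2 for small $k$. We do not know whether the logarithm is necessary, or whether Theorem 3.4 holds for the directed formulation alone. Inequality (4) also applies to nonunitary problems, but there a single tree through all required nodes can be expensive, so it does not yield (5).

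## REFERENCES

[1] M. Alimi, J. Byrka, and K. Łukasiewicz, Rounding the bidirected cut relaxation for Steiner forest below two, arXiv:2612.47077.

[2] A. Balakrishnan, T.L. Magnanti, and P. Mirchandani, Connectivity-splitting models for survivable network design, Networks 43 (2004), 10–27.

[3] J. Byrka, F. Grandoni, and V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, Proc FOCS, 2024.

[4] S. Chechik and C. Wulff-Nilsen, Near-optimal light spanners, Proc SODA, 2016.

[5] J. Edmonds, Optimum branchings, J Res Nat Bur Standards 71B (1967), 233–240.

[6] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Math Program 60 (1993), 145–166.

[7] D.E. Hershkowitz, N. Klein, and R. Zenklusen, Ghost value augmentation for $k$-edge-connectivity, Proc STOC, 2024; arXiv:2311.09941.

[8] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001), 39–60.

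[9] A.R. Karlin, N. Klein, S. Oveis Gharan, and X. Zhang, An improved approximation algorithm for the minimum $k$-edge connected multi-subgraph problem, Proc STOC, 2022.

[10] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, Proc FOCS, 1982.

[11] N. Kumar and C. Swamy, Almost tight additive guarantees for $k$-edge-connectivity, arXiv:2506.20906.

[12] H. Le and S. Solomon, A unified framework for light spanners, arXiv:2008.10582.

[13] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, Eur J Combin 7 (1986), 151–160.

[14] Lu and An, The integrality gap of the bidirected cut relaxation for Steiner forest is less than two, arXiv:2612.40262.

[15] T.L. Magnanti and S. Raghavan, Strong formulations for network design problems with connectivity requirements, Networks 45 (2005), 61–79.

[16] P. Paschmanns and V. Traub, The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing, arXiv:2602.19879.

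[17] D. Pritchard, $k$-edge-connectivity: Approximation and LP relaxation, arXiv:1004.1917.

[18] D. Schmidt, B. Zey, and F. Margot, MIP formulations for the Steiner forest problem, arXiv:1709.01124.
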